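# When Local Training Helps under Matrix Smoothness: Tight Round Complexity for Two Clients or Commuting Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix stepsizes adapt distributed nonconvex optimization to the smoothness matrices $L_1,\dots,L_n$ of the clients. We ask how many communication rounds these matrices make necessary when they are known and each client may query its exact gradient many times per round. For two clients with arbitrary matrices, and for any number of clients with commuting matrices, we determine the dimension-free complexity up to absolute constants. It is $\Theta(1+\Gamma\Delta/\varepsilon^2)$, where $\Delta$ is the initial gap, $\varepsilon$ is the target gradient norm, and $\Gamma$ is an explicit function of the matrices involving a geometric mean of curvatures. For arbitrary matrices and fixed $n$, we show that the coefficient of $\Delta/\varepsilon^2$ lies between $\omega$ and $\sqrt{\omega\Lambda}$, up to constants. Here $\Lambda$ is the largest curvature and $\omega$ is the largest curvature that one client shares with the rest. The upper bounds are attained by det-LT, a deterministic method with local steps and matrix server stepsizes. The lower bounds hold in sufficiently high dimension for all randomized protocols, with unrestricted messages.

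## 1 Introduction

We consider the nonconvex problem

$$\min_x\Big\{f(x):=\sum_{i=1}^n f_i(x)\Big\},\qquad n\ge2. \tag{1}$$

Client $i$ has access to $f_i$ only, and the clients communicate through a server. The usual factor $1/n$ is absorbed into $f_i$. The gradient of $f_i$ is Lipschitz with respect to a positive definite matrix $L_i$, as in Li et al. (2023b).

These matrices describe how curvature is distributed among the clients. If a direction is stiff for only one client, that client might handle it alone by local training. Doing so, however, disturbs the gradients seen by the others. We study how many rounds this interaction costs.

### 1.1 Contributions

We introduce det-LT and prove lower bounds for all protocols. Together they give three results.

1. **A tight characterization.** For $n=2$, or for commuting matrices and any $n$, the dimension-free round complexity is $\Theta(1+\Gamma\Delta/\varepsilon^2)$, with $\Gamma$ defined in (3).
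2. **A geometric-mean law.** Suppose each client has curvature about $\beta$ on its own coordinate block and $\lambda\le\beta/n$ elsewhere. Then $\Gamma=\Theta(\sqrt{n\lambda\beta})$, while gradient descent pays $\beta$. No similarity between the clients is assumed.
3. **A criterion for arbitrary matrices.** For fixed $n$, the improvement over the gradient descent bound is unbounded exactly when $\omega/\Lambda\to0$. For three or more noncommuting matrices, our bounds do not match in general.

## 2 Background and motivation

### 2.1 Fixed matrix stepsizes

Smoothness matrices were used for distributed compression by Safaryan et al. (2021). The methods det-CGD (Li et al., 2023a), det-MARINA and det-DASHA (Li et al., 2023b) use a matrix stepsize $D$ and bound $\|\nabla f\|_D^2$. Their analyses require $D\preceq L^{-1}$, where $L$ is the smoothness matrix of $f$. Thus they shorten the messages, but their round bounds do not improve on uncompressed gradient descent with stepsize $L^{-1}$.

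Li et al. (2023b) propose matrix server stepsizes as future work. We use such stepsizes to obtain a guarantee of the same form with $D\succeq L^{-1}$.

### 2.2 Local training

The standard source of round savings in nonconvex problems is Hessian similarity (Karimireddy et al., 2020; Patel et al., 2022; Tovmasyan et al., 2026). In the example above, the Hessians can differ by order $\beta$, so those results give no gain. Neither does treating a single client exactly, as in gradient sliding (Lan, 2016).

The closest works start from a given split of the variables. Pillutla et al. (2022) analyze nonconvex models in which each personal block enters only one loss. Luo et al. (2026) show that, for convex–concave problems split between two agents, the optimal communication of gradient-span methods depends only on the cross-coupling constant. In (1), every client may depend on every variable and no split is given.

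Our local model uses the gradient correction of DANE (Shamir et al., 2014), and the models are combined through a separable upper bound as in CoCoA+ (Ma et al., 2015). Scalar server stepsizes were studied by Jhunjhunwala et al. (2023), and matrix-weighted averaging by Matena and Raffel (2022).

### 2.3 Lower bounds

We use the parallel oracle model of Woodworth et al. (2018). The chains with hidden random directions follow Carmon et al. (2020), and the splitting into odd and even links follows Arjevani and Shamir (2015). Patel et al. (2022) combine chains with this splitting under scalar assumptions. The constructions below must instead fit inside prescribed matrices.

### 2.4 Organization of the paper

Section 3 sets up the framework. Sections 4 and 5 present the algorithm and the lower bounds, and Section 6 combines them. Section 7 lists open questions. The proofs are in the appendix.

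## 3 Mathematical framework

The variable is an array $x\in\mathbb R^{d\times N}$ with the Frobenius inner product, and $\|x\|_M^2:=\langle x,Mx\rangle$ for $M\in\mathbb S^d_{++}$. The case $N=1$ is the usual one. Larger $N$ raises the dimension while keeping the geometry of the matrices fixed.

**Assumption 1** (Initial gap). $f(0)-\inf f\le\Delta$.

**Assumption 2** (Matrix Lipschitz gradients). For known $L_i\in\mathbb S^d_{++}$ and all $x,y$,

$$\|\nabla f_i(x)-\nabla f_i(y)\|_{L_i^{-1}}\le\|x-y\|_{L_i}.$$

An *instance* is a tuple $(f_1,\dots,f_n)$ satisfying both assumptions. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

**Definition 1** (Round complexity). A protocol has $R$ rounds. In each round, client $i$ makes at most $Q$ adaptive queries to $(f_i,\nabla f_i)$, after which all information is shared. Randomness is shared, and the output may be any function of the transcript. We write $R^\star$ for the least $R$ such that, for some finite $Q$ and every $N$, some protocol finds an $\varepsilon$-stationary point of every instance with probability at least $1/2$.

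Put $L=\sum_iL_i$, $L_{-j}=L-L_j$, $\Lambda_i=\lambda_{\max}(L_i)$ and $\Lambda=\max_i\Lambda_i$. For a unit vector $q\in\mathbb R^d$, let

$$\ell_i(q):=(q^\top L_i^{-1}q)^{-1}=\max\{\ell:\ \ell qq^\top\preceq L_i\}. \tag{2}$$

This is the curvature that client $i$ can place on the direction $q$ alone.

**Definition 2** (Coupling constant). Let $\Gamma:=\max_{\|q\|=1}\gamma(q)$, where

$$\gamma(q):=\min\Bigg\{\sum_i\ell_i(q),\ \ \min_j\bigg[\sum_{i\ne j}\ell_i(q)+\Big(\sum_{i\ne j}\Lambda_i\ell_i(q)\Big)^{1/2}\bigg]\Bigg\}. \tag{3}$$

The first term is the cost of leaving $q$ to the server. The second is the cost of delegating it to client $j$. The square root appears because client $i$ may couple $q$ to its own stiffest direction, with a mixed derivative of size $\sqrt{\Lambda_i\ell_i(q)}$.

**Definition 3** (Overlap). Let $A:B:=(A^{-1}+B^{-1})^{-1}$ be the parallel sum of Anderson and Duffin (1969). Set

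$$\omega:=\max_j\lambda_{\max}(L_j:L_{-j}).$$

## 4 Local training with matrix server stepsizes

Each client $i$ is assigned a matrix $B_i\in\mathbb R^{d\times d}$ and a number $\rho_i\ge1$. At the server point $x$, it works on the model

$$\psi_i(u):=f_i(x+B_iu)-f_i(x)+\langle\nabla f(x)-\nabla f_i(x),B_iu\rangle+\tfrac12\|u\|^2 .$$

**Algorithm 1: det-LT**

**Input:** $x^0=0$, matrices $B_i$, numbers $\rho_i$, number of iterations $K$. Set $H_i=\lceil1+\rho_i\rceil$ and collect $\nabla f(x^0)$.

**For** $k=0,\dots,K-1$:

1. Broadcast $x=x^k$ and $\nabla f(x^k)$. Client $i$ sets $u_i^0=0$ and computes $u_i^{h+1}=u_i^h-\nabla\psi_i(u_i^h)/H_i$ for $h=0,\dots,H_i-1$. It sends $u_i^{H_i}$ and an iterate $\hat u_i$ minimizing $\|\nabla\psi_i(u_i^h)\|$ over $h<H_i$.
2. Form $z^k=x^k+\sum_iB_i\hat u_i$ and collect $\nabla f(z^k)$.
3. Collect values and gradients at $x^k+\sum_iB_iu_i^{H_i}$ and at $z^k-L^{-1}\nabla f(z^k)$. Let $x^{k+1}$ be the one with the smaller value.

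**Return** the $z^k$ with the smallest $\|\nabla f(z^k)\|$.

The method uses $3K+1$ rounds. Every message contains at most two arrays and two scalars.

### 4.1 Convergence guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that for all $u_1,\dots,u_n\in\mathbb R^d$, with $w_i=B_iu_i$ and $w=\sum_iw_i$,*

$$\|w_i\|_{L_i}^2\le\rho_i\|u_i\|^2\quad\text{for all }i,\qquad\sum_i\rho_i\|w-w_i\|_{L_i}^2\le\frac1{25}\sum_i\|u_i\|^2. \tag{4}$$

*Then det-LT satisfies*

$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(z^k)\|_D^2\le\frac{21\Delta}{K},\qquad\text{where}\quad D:=L^{-1}+\sum_iB_iB_i^\top .$$

**Remark 1.** Condition (4) lets a client move far in its own metric, provided that the other clients move little in that metric. Dividing the bound by $\det(D)^{1/d}$ gives the determinant-normalized criterion of Li et al. (2023b).

### 4.2 Choosing the matrix stepsizes

Suppose first that the matrices are diagonal in a common, possibly nonorthogonal, basis $p_1,\dots,p_d$:

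$$L_i=\sum_{j=1}^d\ell_{ij}\,p_jp_j^\top. \tag{5}$$

Any two positive definite matrices have such a basis. Commuting matrices have an orthonormal one.

Let $p_j^*$ be the dual basis and $e_j$ the standard basis. Given $G>0$, set $\rho_i=1+\Lambda_i/G$ and assign index $j$ to an owner $o(j)\in\arg\max_i\rho_i\ell_{ij}$. Define

$$m_j=\frac{\ell_{o(j),j}}{\rho_{o(j)}}+25\sum_{i\ne o(j)}\rho_i\ell_{ij},\qquad B_i=\sum_{j:\,o(j)=i}m_j^{-1/2}\,p_j^*e_j^\top. \tag{6}$$

**Corollary 1.** *Under (5), the choice (6) satisfies (4). Moreover:*

*(a) If the $p_j$ are orthonormal and $G=\max_j\gamma(p_j)$, then $D\succeq I/(26G)$.*

*(b) For any basis, if $G=\Gamma$, then $D\succeq I/(25n^2\Gamma)$.*

For general matrices we use matrix-weighted averaging.

**Corollary 2.** *Let $\alpha=1/(5\sqrt{n\omega\Lambda})$. If $\alpha\Lambda\ge1$, take $B_i=\sqrt\alpha\,L^{-1}L_i$ and $\rho_i=\alpha\Lambda$. Otherwise take $B_i=0$ and $\rho_i=1$. Then (4) holds and $D\succeq I/(5n^{3/2}\sqrt{\omega\Lambda})$.*

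## 5 Lower bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $L_1,\dots,L_n\in\mathbb S^d_{++}$ and $\Delta,\varepsilon>0$, there is $N_*$ such that, whenever*

$$N\ge N_*\log(2Q)\qquad\text{and}\qquad R\le c\max\{\Gamma,\omega\}\frac{\Delta}{\varepsilon^2}-5,$$

*every protocol with $R$ rounds and $Q$ queries per client and round has an instance on which it succeeds with probability at most $1/4$.*

The two terms come from different constructions. For $\Gamma$, the clients use their stiffest directions to relay a signal to the client that dominates $q$. For $\omega$, the chain is built in the space of gradients. The clients' gradients cannot cancel before the end of the chain, even if they are evaluated at unrelated points.

## 6 Round complexity

The main result follows.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold with absolute constants.*

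*(a) If $n=2$, or if $L_1,\dots,L_n$ commute, then*

$$1+R^\star=\Theta\Big(1+\frac{\Gamma\Delta}{\varepsilon^2}\Big).$$

*In the commuting case, the maximum defining $\Gamma$ may be restricted to a common orthonormal eigenbasis.*

*(b) Under (5), $R^\star=O(1+n^2\Gamma\Delta/\varepsilon^2)$.*

*(c) For arbitrary matrices,*

$$\Omega\Big(1+\max\{\Gamma,\omega\}\frac{\Delta}{\varepsilon^2}\Big)\le1+R^\star\le O\Big(1+n^{3/2}\sqrt{\omega\Lambda}\,\frac{\Delta}{\varepsilon^2}\Big).$$

*Proof.* If $D\succeq I/G'$, then Theorem 1 gives an $\varepsilon$-stationary point with $K=\lceil21G'\Delta/\varepsilon^2\rceil$. Corollaries 1 and 2 supply $G'$. The lower bounds follow from Theorem 2 and $\gamma(p_j)\le\Gamma$ for unit $p_j$. ∎

Gradient descent has the coefficient $\lambda_{\max}(L)\in[\Lambda,n\Lambda]$. By (c), for fixed $n$ the best possible gain over it lies between $\sqrt{\Lambda/\omega}$ and $\Lambda/\omega$, up to constants. Both ends occur.

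**Example 1.** Let $L_1=\beta I$ and $L_2=\lambda I$ with $\lambda\le\beta$. Then $\Gamma=2\lambda=\Theta(\omega)$.

**Example 2.** Let $d=n$ and $L_i=\lambda I+\beta e_ie_i^\top$ with $\beta\ge n\lambda$. Then $\omega=\Theta(n\lambda)$ and $\gamma(e_j)=\Theta(\sqrt{n\lambda\beta})$. The optimal coefficient is therefore $\Theta(\sqrt{\omega\Lambda})$. In contrast, $\lambda_{\max}(L)=\det(L)^{1/d}=\beta+n\lambda$.

**Example 3.** Let $L_i=C_i+\lambda I$ with nonzero $C_i\succeq0$, as for regularized linear models, and order the clients so that $\Lambda_1\ge\Lambda_2\ge\cdots$. Suppose the range of each $C_j$ makes an angle of at least $\theta>0$ with the span of the other ranges. Then $\Gamma\ge\sqrt{\lambda\Lambda_2}$ and $\omega\le n\lambda/\sin^2\theta$ (Appendix B.4). For fixed $n$, $\theta$ and $\Lambda_1/\Lambda_2$, the optimal coefficient is $\Theta(\sqrt{\lambda\Lambda})$, although the matrices need not commute.

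**Remark 2** (Local work). In case (a), client $i$ makes at most $6+\Lambda_i/G$ queries per iteration. If $G\Delta\ge\varepsilon^2$, its total is $O((\Gamma+\Lambda_i)\Delta/\varepsilon^2)$. Since $\Gamma,\Lambda_i\le\lambda_{\max}(L)$, this is at most a constant times the gradient descent bound.

**Remark 3** (Weighted norms). For the criterion $\|\nabla f\|_W\le\varepsilon$, a change of variables replaces $L_i$ by $W^{1/2}L_iW^{1/2}$. The two-client characterization therefore holds for every $W\in\mathbb S^d_{++}$.

## 7 Future work

i) The exact complexity for three or more noncommuting matrices remains open. ii) We count rounds and send uncompressed messages, so combining det-LT with sketches is a natural next step. iii) Our analysis assumes exact gradients and known matrices, and it would be useful to relax both requirements.

## A Basic facts

**Fact 1.** Assumption 2 implies

$$|\langle\nabla f_i(x)-\nabla f_i(y),w\rangle|\le\|x-y\|_{L_i}\|w\|_{L_i},\qquad f_i(x+w)\le f_i(x)+\langle\nabla f_i(x),w\rangle+\tfrac12\|w\|_{L_i}^2 .$$

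Conversely, a $C^2$ function satisfies Assumption 2 if $|\nabla^2f_i(x)[w,w]|\le\|w\|_{L_i}^2$ for all $x,w$. After the substitution $x\mapsto L_i^{1/2}x$, these are the standard facts about 1-Lipschitz gradients.

**Fact 2.** For $A,B\succ0$, we have $u^\top(A:B)u=\min_{v+v'=u}\big(\|v\|_A^2+\|v'\|_B^2\big)$. The minimum is attained at $v'=(A+B)^{-1}Au$.

**Fact 3.** Let $\rho_i=1+\Lambda_i/G$ and $\gamma(q)\le G$. Then either $\sum_i\ell_i(q)\le G$, or $\sum_{i\ne j}\rho_i\ell_i(q)\le G$ for some $j$. Indeed, for $a,b\ge0$, the bound $a+b\le G$ implies $a+b^2/G\le G$.

## B Analysis of det-LT

### B.1 Technical lemma

Condition (4) extends to arrays $u_i\in\mathbb R^{d\times N}$ by summing over columns. Write $\|u\|^2=\sum_i\|u_i\|^2$.

**Lemma 1.** *Under (4), every $u$ and $w=\sum_iB_iu_i$ satisfy*

$$f(x+w)\le f(x)+\sum_i\psi_i(u_i)-\tfrac14\|u\|^2, \tag{7}$$

$$\sum_i\|B_i^\top\nabla f(x+w)\|^2\le2\sum_i\|\nabla\psi_i(u_i)\|^2+\tfrac{17}4\|u\|^2. \tag{8}$$

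*Proof.* Put $w_i=B_iu_i$ and $r_i=w-w_i$, and define $w_i',r_i'$ in the same way for a second tuple $u'$. By (4), $\rho_i\ge1$ and Cauchy–Schwarz,

$$\sum_i\|w_i'\|_{L_i}\|r_i\|_{L_i}\le\tfrac15\|u'\|\|u\|,\qquad\sum_i\|r_i'\|_{L_i}\|r_i\|_{L_i}\le\tfrac1{25}\|u'\|\|u\|. \tag{9}$$

Fact 1 gives

$$f_i(x+w)\le f_i(x+w_i)+\langle\nabla f_i(x),r_i\rangle+\|w_i\|_{L_i}\|r_i\|_{L_i}+\tfrac12\|r_i\|_{L_i}^2 .$$

Sum over $i$ and use $\sum_i\langle\nabla f_i(x),r_i\rangle=\sum_i\langle\nabla f(x)-\nabla f_i(x),w_i\rangle$. With (9), this yields

$$f(x+w)\le f(x)+\sum_i\psi_i(u_i)+\big(-\tfrac12+\tfrac15+\tfrac1{50}\big)\|u\|^2,$$

which implies (7).

Next, let $\xi_i=B_i^\top\nabla f(x+w)-\nabla\psi_i(u_i)+u_i$. Then

$$\xi_i=B_i^\top\big[\nabla f_i(x+w)-\nabla f_i(x+w_i)\big]+\sum_{k\ne i}B_i^\top\big[\nabla f_k(x+w)-\nabla f_k(x)\big].$$

Pairing with $u'$ and applying Fact 1 and (9),

$$\sum_i\langle\xi_i,u_i'\rangle\le\sum_i\|w_i'\|_{L_i}\|r_i\|_{L_i}+\sum_k\|r_k'\|_{L_k}\big(\|w_k\|_{L_k}+\|r_k\|_{L_k}\big)\le\tfrac{11}{25}\|u'\|\|u\|.$$

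Hence $\|\xi-u\|\le\frac{36}{25}\|u\|$. Since $2(36/25)^2\le17/4$, we obtain (8). ∎

### B.2 Proof of Theorem 1

By Fact 1 and (4), $\nabla\psi_i$ is $H_i$-Lipschitz. Each local step therefore decreases $\psi_i$ by at least $\|\nabla\psi_i(u_i^h)\|^2/(2H_i)$. As $\psi_i(0)=0$,

$$\psi_i(\hat u_i)\le0,\qquad\|\nabla\psi_i(\hat u_i)\|^2\le-2\psi_i(u_i^{H_i}).$$

Let $\delta_k=f(x^k)-f(x^{k+1})$. Applying (7) to the first candidate in step 3 gives

$$\delta_k\ge\tfrac12\sum_i\|\nabla\psi_i(\hat u_i)\|^2 .$$

For the second candidate, apply (7) to $z^k$ and then Fact 1 to the step from $z^k$:

$$\delta_k\ge\tfrac14\|\hat u\|^2+\tfrac12\|\nabla f(z^k)\|_{L^{-1}}^2 .$$

By (8), $\|\nabla f(z^k)\|_D^2\le4\delta_k+17\delta_k$. It remains to use $\sum_k\delta_k\le\Delta$. ∎

### B.3 Proofs of the corollaries

**Proof of Corollary 1.** Let $c_j=e_j^\top u_{o(j)}$. The definition of $m_j$ gives

$$\|w_i\|_{L_i}^2=\sum_{j:\,o(j)=i}\frac{\ell_{ij}c_j^2}{m_j}\le\rho_i\|u_i\|^2,\qquad\sum_i\rho_i\|w-w_i\|_{L_i}^2=\sum_j\frac{c_j^2}{m_j}\sum_{i\ne o(j)}\rho_i\ell_{ij}\le\frac{\|u\|^2}{25}.$$

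This is (4). With $s_j=\sum_i\ell_{ij}$, we have $D=\sum_j(s_j^{-1}+m_j^{-1})p_j^*p_j^{*\top}$, so

$$D^{-1}\preceq\sum_j\min\{s_j,m_j\}\,p_jp_j^\top. \tag{10}$$

(a) Here $\ell_i(p_j)=\ell_{ij}$ and $\ell_{ij}/\rho_i\le G$. The owner $o(j)$ minimizes $\sum_{i\ne o}\rho_i\ell_{ij}$ over $o$. Fact 3 therefore gives $s_j\le G$ or $m_j\le26G$. Now apply (10).

(b) For $i\ne k$, define $E_{ik}=\sum_j\min\{\ell_{ij},\rho_k\ell_{kj}\}\,p_jp_j^\top$. Let $q$ be a unit top eigenvector of $E_{ik}$, with eigenvalue $\theta$. Then $\theta qq^\top\preceq L_i$ and $\theta qq^\top\preceq\rho_kL_k$. By (2), $\ell_i(q)\ge\theta$ and $\rho_k\ell_k(q)\ge\theta$. Each sum in Fact 3 is at least one of these two quantities, so $\theta\le\Gamma$.

We claim that, for every $j$,

$$\min\{s_j,m_j\}\le\sum_i\frac{\ell_{ij}}{\rho_i}+25\sum_{(i,k):\,i\ne k}\min\{\ell_{ij},\rho_k\ell_{kj}\}.$$

Write $o=o(j)$. If $\rho_k\ell_{kj}\le\ell_{oj}$ for all $k\ne o$, the right side is at least $m_j$. Otherwise, $\ell_{oj}=\min\{\ell_{oj},\rho_k\ell_{kj}\}$ for some $k\ne o$. Also $\ell_{ij}=\min\{\ell_{ij},\rho_o\ell_{oj}\}$ for all $i\ne o$, by the choice of $o$. The right side is then at least $s_j$, which proves the claim. By (10),

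$$D^{-1}\preceq\sum_i\frac{L_i}{\rho_i}+25\sum_{i\ne k}E_{ik}\preceq25n^2\Gamma I.\qquad∎$$

**Proof of Corollary 2.** If $\alpha\Lambda<1$, then (4) is trivial and $D=L^{-1}\succeq I/(n\Lambda)\succeq(\alpha/n)I$.

Otherwise put $P_i=L^{-1}L_i$. Then $P_i^\top L_iP_i\preceq L_iL^{-1}L_i\preceq L_i\preceq\Lambda I$, which gives the first part of (4). By Fact 2, $P_i^\top L_{-i}P_i\preceq L_i:L_{-i}\preceq\omega I$. Hence

$$\sum_k\|w-w_k\|_{L_k}^2\le n\sum_i\|w_i\|_{L_{-i}}^2\le n\alpha\omega\|u\|^2 .$$

The second part of (4) follows from $\alpha\Lambda\cdot n\alpha\omega=1/25$. Finally, $\sum_iP_i=I$ implies $\sum_iP_iP_i^\top\succeq I/n$, so $D\succeq(\alpha/n)I$. ∎

### B.4 Details of Example 3

For a unit top eigenvector $q$ of $L_1$, we have $\ell_1(q)=\Lambda_1$ and $\ell_2(q)\ge\lambda$. Thus $\gamma(q)\ge\sqrt{\lambda\Lambda_2}$.

Let $U$ be the range of $C_j$ and $U'$ the span of the other ranges. Let $\Pi^\top$ be the projection onto $U'$ along $U\oplus(U+U')^\perp$. Both $\Pi$ and $I-\Pi$ have norm at most $1/\sin\theta$. Moreover, $C_j\Pi=0$ and $C_i(I-\Pi)=0$ for $i\ne j$. Fact 2 with $v=\Pi u$ gives $\omega\le n\lambda/\sin^2\theta$.

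## C Analysis of the lower bounds

### C.1 Technical lemmas

Fix an odd integer $T\ge3$ and $\eta\in(0,1]$, and set $N_0=\lceil8\eta^{-2}\log(8nT^2Q)\rceil$. Split $\mathbb R^{TN_0}$ into $T$ blocks of size $N_0$. Let $v_t$ be supported on block $t$, with independent uniform entries $\pm N_0^{-1/2}$. The matrix $V=[v_1,\dots,v_T]$ has orthonormal columns.

For $s\in\mathbb R^{TN_0}$ and $F:\mathbb R^T\to\mathbb R$, define

$$\nu(s)=\sqrt{1+\eta^2\|s\|^2},\qquad y(s)=\frac{V^\top s}{\nu(s)},\qquad\widetilde F(s)=\nu(s)F(y(s)).$$

Note that $\|\nabla\nu\|\le\eta$ and $\|\nabla^2\nu\|\le\eta^2$.

**Lemma 2.** *Suppose $F$ is $C^2$, $\|\nabla^2F\|\le C_1$ and $|F(y)-\langle y,\nabla F(y)\rangle|\le C_2$ everywhere. Then*

$$\|\nabla\widetilde F(s)-V\nabla F(y(s))\|\le\eta C_2,\qquad\|\nabla^2\widetilde F(s)\|\le4C_1+\eta^2C_2 .$$

*Proof.* Put $\kappa=F(y)-\langle y,\nabla F(y)\rangle$ and $J=V^\top-y\nabla\nu^\top$. Differentiation gives

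$$\nabla\widetilde F=V\nabla F+\kappa\nabla\nu,\qquad\nabla^2\widetilde F=\nu^{-1}J^\top\nabla^2F\,J+\kappa\nabla^2\nu .$$

Also $\|J\|\le1+\eta^2\|s\|^2/\nu^2\le2$. ∎

Set $y_{T+1}=0$. A *link of index $t\le T$* is a $C^2$ function of $(y_t,y_{t+1})$ that vanishes on $[-\frac12,\frac12]^2$.

**Lemma 3.** *Suppose a family of instances indexed by $V$ has the following properties, for fixed linear maps $s_i$.*

*(i) Each $f_i$ is the sum of a function depending on $V$ only through $v_1$ and a linear combination of terms $\widetilde g(s_i(x))$, where the $g$ are fixed links. The links of any one client have indices of the same parity.*

*(ii) Every $\varepsilon$-stationary $x$ has $|y_t(s_i(x))|\ge\frac12$ for some $i$ and some $t\in\{T-1,T\}$.*

*Then any protocol with $R\le T-3$ rounds succeeds with probability at most $1/4$ on some member of the family.*

*Proof.* If $s$ is independent of $v_t$, Hoeffding's inequality gives

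$$\mathbb P\big(|y_t(s)|\ge\tfrac12\big)\le2e^{-N_0\eta^2/8}. \tag{11}$$

Fix the protocol's randomness, and extend it arbitrarily to inconsistent transcripts. Run it with modified oracles that, in round $r$, omit all links of index greater than $r$. By induction, the transcript after round $r$ depends only on $v_1,\dots,v_{r+1}$.

Consider a client in round $r$. If its links have the parity of $r$, its queries depend only on $v_1,\dots,v_{r+1}$, and its omitted links have index at least $r+2$. Otherwise its queries depend only on $v_1,\dots,v_r$, and its omitted links have index at least $r+1$. In both cases, each query is independent of the vectors in that client's omitted links. The output is independent of $v_{T-1}$ and $v_T$.

Apply (11) to these at most $nT^2Q$ events. With probability at least $3/4$, every omitted link vanishes near every relevant query, and the output violates the condition in (ii). On this event the true run equals the modified run and fails. Averaging over the protocol's randomness and choosing $V$ completes the proof. ∎

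Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Let $h(a)=\int_{-\infty}^a\chi(b-1)\,db$. Then $h=0$ on $(-\infty,1]$, $h'=1$ on $[2,\infty)$, $h(a)\ge a-2$ and $0\le ah'(a)-h(a)\le2$. Define

$$F_{\rm odd}(y)=\sum_{t\text{ odd}}h(y_t+y_{t+1}),\qquad F_{\rm even}(y)=y_1+\sum_{t\text{ even}}h(y_t+y_{t+1}),$$

with sums over $1\le t\le T$. Both functions have gradients in $[0,1]^T$ and satisfy Lemma 2 with $C_1=4$ and $C_2=2T$.

### C.2 Proof of Theorem 2: the term $\Gamma$

**The chain.** Take $\eta=1/(64T)$ and positive weights $\pi_1,\dots,\pi_m$ summing to one. Define

$$\Phi_0(z)=\|z\|^2-32\widetilde F_{\rm even}(z),\qquad\Phi_1(b,z)=\|b\|^2-\langle b,z\rangle-32\widetilde F_{\rm odd}(b),$$

$$\Phi(z,a_1,\dots,a_m)=\Phi_0(z)+\sum_k\pi_k\Phi_1(b_k,z),\qquad b_k:=a_k/\sqrt{\pi_k}.$$

By Lemma 2, $\widetilde F_{\rm odd}$ and $\widetilde F_{\rm even}$ are $2\sqrt T$-Lipschitz and have Hessian norm at most $17$. So along an increment $(\dot z,\dot a_k)$, the second derivatives of $\Phi_0$ and of $\pi_k\Phi_1(b_k,z)$ are bounded in absolute value by

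$$546\|\dot z\|^2\qquad\text{and}\qquad546\|\dot a_k\|^2+2\sqrt{\pi_k}\,\|\dot a_k\|\|\dot z\|, \tag{12}$$

respectively. Since $\|z\|^2+\|b\|^2-\langle b,z\rangle\ge\frac12(\|z\|^2+\|b\|^2)$, we also have $\Phi\ge-4096T$, while $\Phi(0)=0$.

**Stationary points.** Suppose $\|\nabla\Phi\|\le1$. Put $g_0=\nabla F_{\rm even}(y(z))$ and $g_k=\nabla F_{\rm odd}(y(b_k))$, and let bars denote $\pi$-averages over $k\ge1$. The hypothesis says

$$\|\nabla_z\Phi\|^2+\sum_k\pi_k\|\nabla_b\Phi_1(b_k,z)\|^2\le1 .$$

By Lemma 2, we can write

$$2z-\bar b=32Vg_0+\xi_0,\qquad2b_k-z=32Vg_k+\xi_k,$$

where $\|\xi_0\|\le2$ and $\|\xi_k\|\le1+\|\nabla_b\Phi_1(b_k,z)\|$. Thus $\|\bar\xi\|\le2$. Call $k$ *good* if $\|\xi_k\|\le3$. By Markov's inequality, the good indices have total weight at least $3/4$.

Solving the averaged equations gives $z=\frac{32}3V(2g_0+\bar g)+\zeta$ with $\|\zeta\|\le2$. Write $z_t=\langle v_t,z\rangle$ and $b_{k,t}=\langle v_t,b_k\rangle$. For good $k$,

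$$z_t\ge\tfrac{32}3(2g_{0,t}+\bar g_t)-2\ge-2,\qquad b_{k,t}\ge\tfrac12(z_t-3).$$

Moreover, $z$ and the good $b_k$ have norm at most $32\sqrt T+3$, so $\nu\le2$ at these points. A link therefore has $h'=1$ whenever its two coordinates $z_t,z_{t+1}$, or $b_{k,t},b_{k,t+1}$, sum to at least $4$.

We show by induction that $g_{0,t}=1$ for all odd $t$. This is true for $t=1$. Suppose it holds for an odd $t\le T-2$. Every good $k$ then has

$$b_{k,t}+b_{k,t+1}\ge\tfrac12\big(\tfrac{64}3-10\big)>4 .$$

Hence $\bar g_{t+1}\ge3/4$, so $z_{t+1}\ge6$ and $z_{t+1}+z_{t+2}\ge4$. This gives $g_{0,t+2}=1$. At the last step we obtain $y_{T-1}(z)+y_T(z)\ge2$.

**Assigning the chain to clients.** Let $q$ attain $\Gamma$ and write $\ell_i=\ell_i(q)$. Choose $o$ maximizing $\ell_i$, and put $\sigma=\sum_{i\ne o}\ell_i$ and $\mu=\Gamma/5000$.

Split the columns of $x$ into blocks $x_0,\dots,x_m$ of width $TN_0$. For unit vectors $q_k$ chosen below, set

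$$z=\frac\mu\varepsilon x_0^\top q,\qquad a_k=\frac\mu\varepsilon x_k^\top q_k,\qquad f=\frac{\varepsilon^2}\mu\Phi .$$

Then $\|\nabla f\|=\varepsilon\|\nabla\Phi\|$. For an increment $w$ of $x$, let $\dot z=w_0^\top q$ and $\dot a_k=w_k^\top q_k$. The second derivatives of the scaled pieces are bounded by $\mu$ times (12), while (2) gives

$$\|w\|_{L_i}^2\ge\ell_i\|\dot z\|^2+\ell_i(q_k)\|\dot a_k\|^2. \tag{13}$$

*Case 1: $\sigma\ge\Gamma/4$.* Add the clients one at a time to the lighter of two groups $S_0,S_1$, using the weights $\ell_i$. The two totals differ by at most $\ell_o$, so each is at least $\sigma/2\ge\Gamma/8$.

Take $m=1$ and $q_1=q$. For $r\in\{0,1\}$, divide the scaled $\Phi_r$ among the members of $S_r$ in proportion to $\ell_i$. Since $547\mu\le\Gamma/8$, Assumption 2 follows from (12), (13) and Fact 1.

*Case 2: $\sigma<\Gamma/4$.* By (3), $\ell_o\ge\frac34\Gamma$ and $\sum_{i\ne o}\Lambda_i\ell_i\ge\frac9{16}\Gamma^2$. Clients $i\ne o$ with $\Lambda_i<\Gamma$ contribute at most $\Gamma^2/4$ to this sum. Number the remaining clients other than $o$ as $1,\dots,m$. Then

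$$W:=\sum_{k=1}^m\Lambda_k\ell_k\ge\tfrac5{16}\Gamma^2 .$$

Give the scaled $\Phi_0$ to client $o$, which is admissible because $546\mu\le\ell_o$. For client $k$, let $q_k$ be a unit top eigenvector of $L_k$ and $\pi_k=\Lambda_k\ell_k/W$. Give it the scaled $\pi_k\Phi_1(b_k,z)$. Since $546\mu\le\Lambda_k/2$ and $2\mu\le\sqrt W$, its second derivative is at most

$$\tfrac12\Lambda_k\|\dot a_k\|^2+\sqrt{\Lambda_k\ell_k}\,\|\dot a_k\|\|\dot z\|\le\Lambda_k\|\dot a_k\|^2+\ell_k\|\dot z\|^2\le\|w\|_{L_k}^2$$

in absolute value. All other clients receive the zero function.

In both cases, conditions (i) and (ii) of Lemma 3 hold. Assumption 1 holds if $T\le\mu\Delta/(4096\varepsilon^2)$.

### C.3 Proof of Theorem 2: the term $\omega$

**A threshold link.** Using the standard logarithmic cutoff, define on $\mathbb R^2$

$$\phi(y)=\chi(\tau-1)\,y_1+\chi(\tau)\,y_2,\qquad\tau=\tfrac18\log\|y\|,\qquad\phi(0)=0 .$$

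This smooth function vanishes for $\|y\|\le1$ and equals $y_1+y_2$ for $\|y\|\ge e^{16}$. At most one of $\chi'(\tau-1)$ and $\chi'(\tau)$ is nonzero, so $\nabla\phi$ lies within distance $1/4$ of $(\chi(\tau-1),\chi(\tau))$. Since $\chi(\tau-1)>0$ forces $\chi(\tau)=1$,

$$\partial_1\phi>\tfrac14\quad\Longrightarrow\quad\partial_2\phi\ge\tfrac34. \tag{14}$$

**The instance.** Let $j$ attain $\omega$, and let $q_j$ be a unit top eigenvector of $L_j:L_{-j}$. For $i\ne j$, put $q_i=-L_iL_{-j}^{-1}q_j$ and $c_i=-\langle q_i,q_j\rangle$. For all $i$, let $\sigma_i=q_i^\top L_i^{-1}q_i>0$. Then

$$\sum_iq_i=0,\qquad\sum_{i\ne j}c_i=1,\qquad\sum_i\sigma_i=q_j^\top(L_j^{-1}+L_{-j}^{-1})q_j=\frac1\omega .$$

Set $F_i=F_{\rm odd}$ for $i\ne j$, and $F_j(y)=y_1+\sum_{t\text{ even}}\phi(y_t,y_{t+1})$. Because $\phi$ is linear outside a compact set, there is an absolute constant $C\ge1$ such that, for all $i$,

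$$\|\nabla^2F_i\|\le C,\qquad|F_i(y)-\langle y,\nabla F_i(y)\rangle|\le CT,\qquad F_i(y)\ge\sum_ty_t-CT .$$

Take $\eta=\big[20CT(1+\sum_{i\ne j}|c_i|)\big]^{-1}$ and $\Psi_i=\widetilde F_i+CT(\nu-1)$. Then $\Psi_i(0)=0$ and $\Psi_i(s)\ge\langle\sum_tv_t,s\rangle-CT$. Lemma 2 gives

$$\|\nabla^2\Psi_i\|\le5C,\qquad\|\nabla\Psi_i(s)-V\nabla F_i(y(s))\|\le2CT\eta .$$

With $\beta_i=500C\varepsilon^2\sigma_i$, define

$$f_i(x)=\beta_i\Psi_i(s_i(x)),\qquad s_i(x)=\frac{10\varepsilon}{\beta_i}\,x^\top q_i .$$

The second derivative of $f_i$ along $w$ is at most $\|w^\top q_i\|^2/\sigma_i\le\|w\|_{L_i}^2$ in absolute value, so Assumption 2 holds. Since $\sum_iq_i=0$, the linear terms in the lower bounds on the $f_i$ cancel. Hence

$$f\ge-CT\sum_i\beta_i=-\frac{500C^2T\varepsilon^2}{\omega}.$$

Assumption 1 therefore holds if $T\le\omega\Delta/(500C^2\varepsilon^2)$.

**Stationary points.** We have $\nabla f(x)=10\varepsilon\sum_iq_i\nabla\Psi_i(s_i(x))^\top$. Put

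$$g=\nabla F_j(y(s_j(x))),\qquad\bar g=\sum_{i\ne j}c_i\nabla F_{\rm odd}(y(s_i(x))).$$

If $x$ is $\varepsilon$-stationary, then $\|\nabla f(x)^\top q_j\|\le\varepsilon$. The choice of $\eta$ gives $\|g-\bar g\|\le\frac1{10}+\frac1{10}$.

For odd $t<T$, the form of $F_{\rm odd}$ gives $\bar g_t=\bar g_{t+1}$, whatever the signs of the $c_i$. Thus $g_t\ge3/4$ implies $g_{t+1}\ge\frac34-\frac25>\frac14$, and then $g_{t+2}\ge3/4$ by (14). Starting from $g_1=1$, we obtain $g_T\ge3/4$. Link $T-1$ of client $j$ therefore has a nonzero gradient at $y(s_j(x))$, which proves condition (ii) of Lemma 3. Condition (i) holds by construction.

### C.4 Completion of the proof

Use the construction corresponding to the larger of $\Gamma$ and $\omega$. For a sufficiently small absolute constant $c$, let $T$ be the largest odd integer not exceeding $c\max\{\Gamma,\omega\}\Delta/\varepsilon^2$. Then Assumption 1 holds, and the hypothesis on $R$ gives $R\le T-3$.

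Each construction uses at most $nTN_0\le N_*\log(2Q)$ columns, where $N_*$ depends only on the matrices and $\Delta/\varepsilon^2$. Any further columns are left unused. Lemma 3 now proves Theorem 2. ∎
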